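\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\title{Reachability Estimation for Safe Reinforcement Learning:\\ A Counterexample and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees are a large part of the case for trusting a safe reinforcement learning algorithm. Ganai, Gong, Yu, Herbert and Gao state that their actor-critic method RESPO converges almost surely to a locally optimal policy. We show that this statement is false as written, so it has no proof at full strength. On a deterministic three-state problem that meets all its assumptions, the method converges almost surely to a policy with the highest cost and the lowest reward in its class. We then prove a corrected statement by a single backward induction. With tabular policies, a little exploration, and a large enough cap on the multiplier, the iterates converge almost surely to an explicit set of policies. These minimize cost from every state, and maximize reward subject to persistent safety from every feasible state. The only probabilistic tool is the convergence of square-integrable martingales.
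\end{abstract}

\section{Introduction}

Safety-constrained reinforcement learning asks two things of an agent. Where violations can be avoided, it should avoid them and collect as much reward as it can. Where they cannot, it should do the least damage. Reachability Estimation for Safe Policy Optimization (\textbf{RESPO})~\cite{ganai} blends these goals using a learned estimate of the likelihood of a future violation.

The main theorem of~\cite{ganai} asserts almost sure convergence to a locally optimal policy. Its argument uses four timescales, two projected differential equations, two Lyapunov functions and a saddle point theorem. However, it treats the policy update as a stochastic gradient of the Lagrangian, which it is not, and the theorem itself fails.

We therefore do not prove the published statement. We refute it and give short proofs of corrected versions. Our contributions are:

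\begin{itemize}
\item We give a counterexample that works for every discount factor, every admissible step size schedule and every cap on the multiplier (Theorem~\ref{thm:false}).
\item We prove that for tabular policies the same updates converge to a set of safest policies (Theorem~\ref{thm:main}). These are \emph{globally} optimal for RESPO whenever each initial state is either feasible or certain to lead to a violation, which includes all deterministic environments (Proposition~\ref{prop:opt}). The proof uses no differential equation, no saddle point theorem and no separation of timescales.
\item For smooth positive policy classes, we show that a small change in the policy update gives stationarity on average (Proposition~\ref{prop:general}). Local optimality can fail even after this change.
\end{itemize}

\section{Related Work}

\subsection{Constrained Reinforcement Learning}
Primal-dual methods~\cite{chow,tessler,yu} are commonly analyzed by multi-timescale stochastic approximation~\cite{borkar}, and~\cite{ganai} follows this pattern. Its theorem is restated in the survey~\cite{survey}, and~\cite{pan} models a convergence argument for a different algorithm on it. We know of no earlier correction. Rao et al.~\cite{rao} analyze a different, value-based method for a similar safety goal using two-timescale differential inclusions. That a zero cost threshold makes the multiplier's gradient nonnegative is discussed in~\cite[Appendix~B]{reload}, and we exploit this fact. Our limit policies rank cost before reward, as in lexicographic reinforcement learning~\cite{gabor,skalse}. The idea that a large finite multiplier enforces this ranking is already in~\cite[Appendix~C.4.4]{ganai}.

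\subsection{Convergence of Policy Optimization}
Nota and Thomas~\cite{nota} show that dropping the outer discount factor from the policy gradient can lead to the worst policy when one parameter is shared between states. Our counterexample uses their mechanism, with reachability weights in place of the missing discount. Wang, Yuan, Shao and Ross~\cite{wang} prove convergence of Monte Carlo Exploring Starts by backward induction over an acyclic state graph. We adopt that plan and extend it to a gradient actor, bootstrapped critics, a reachability estimate and a multiplier. Action gaps and the mass on non-optimal actions are used to analyze exact projected policy gradient in~\cite{liu}. Our two lemmas are standard stochastic approximation arguments (compare~\cite{ndp}), and we prove them in full. Proposition~\ref{prop:general} uses the Moreau envelope argument of Davis and Drusvyatskiy~\cite{davis}.

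\section{Preliminaries}

\subsection{Markov Decision Processes}
As in the analysis of~\cite{ganai}, the Markov decision process (MDP) has finite state and action spaces $\cS,\cA$ and a finite horizon $T$. It has transition function $P$, reward $|r(s,a)|\le R_{\max}$, cost $0\le h(s)\le H_{\max}$ and discount $\gamma\in(0,1)$, with $R_{\max},H_{\max}>0$. The initial distribution $d_0$ has support $\cS_I$, and we discard states that cannot be reached from $\cS_I$.

Finite horizon means that every trajectory reaches a terminal state $\bot$ within $T$ steps. Time is included in the state if necessary, so that the Bellman equations hold. All value functions and their estimates vanish at $\bot$. The \emph{height} of a state is the largest possible number of steps from it to $\bot$. Each transition lowers the height, so no trajectory visits a state twice.

For a policy $\pi$ started at $s$, let $V^\pi(s)=\E\sum_t\gamma^t r(s_t,a_t)$ and $V_c^\pi(s)=\E\sum_t\gamma^t h(s_t)$, with action values $Q^\pi,Q_c^\pi$. They are bounded in absolute value by $B=R_{\max}/(1-\gamma)$ and $B_c=H_{\max}/(1-\gamma)$ respectively.

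\subsection{Persistent Safety and Reachability Estimation}
A state is \emph{violating} if $h(s)>0$. The reachability estimation function (REF) $\phi^\pi(s)$ is the probability that $\pi$, started at $s$, visits a violating state. We write $\phi^*$ for the REF of a policy that minimizes $V_c^\pi$ at every state. A state is \emph{feasible} if $\phi^*(s)=0$. Equivalently, some policy is \emph{persistently safe} from it, meaning $V_c^\pi(s)=0$. The optimization of~\cite{ganai} is
\begin{equation}\tag{RESPO}\label{eq:respo}
\begin{gathered}
\max_\pi\ J(\pi)=\E_{s\sim d_0}\big[(1-\phi^*(s))V^\pi(s)-\phi^*(s)V_c^\pi(s)\big]\\
\text{subject to } V_c^\pi(s)=0 \text{ with probability } 1-\phi^*(s),\ \text{ for } s\in\cS_I,
\end{gathered}
\end{equation}
and its Lagrangian, for an estimate $p$ of $\phi^*$, is
\[
L(\pi,p,\lambda)=\E_{s\sim d_0}\big[(1-p(s))\big(-V^\pi(s)+\lambda V_c^\pi(s)\big)+p(s)V_c^\pi(s)\big].
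\]
When $\phi^*\in\{0,1\}$ on $\cS_I$, the constraint says that $V_c^\pi=0$ at feasible initial states. If instead $0<\phi^*(s)<1$ at some initial state, then every policy has $V_c^\pi(s)>0$ and $\sup_{\lambda\ge0}L(\pi,\phi^*,\lambda)=\infty$. For that case we consider saddle points of $L$ with $\lambda\in[0,\lambda_{\max}]$, which are what the argument in~\cite{ganai} aims at.

\section{Iterative Reachability Estimation by Backward Induction}

\subsection{Overall Algorithm}\label{sec:alg}
The analysis in~\cite{ganai} assumes that the critics and the REF can be learned exactly. We represent them by tables $Q_k,Q_{c,k},p_k$, and the multiplier by a scalar $\lambda_k$. The policy parameter lies in a compact convex set $\Theta$, and $\Gamma_K$ denotes Euclidean projection onto $K$. Put
\[
W_k(s,a)=(1-p_k(s))\,Q_k(s,a)-\big[\lambda_k(1-p_k(s))+p_k(s)\big]\,Q_{c,k}(s,a).
\]

\noindent\textbf{Algorithm 1} (RESPO actor-critic~\cite{ganai}). In iteration $k$, sample a trajectory from $d_0$ under $\pi_k=\pi_{\theta_k}$. Leave unvisited table entries unchanged, and set
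\begin{align*}
Q_{k+1}(s_t,a_t)&=(1-\zeta_1(k))\,Q_k(s_t,a_t)+\zeta_1(k)\big[r(s_t,a_t)+\gamma Q_k(s_{t+1},a_{t+1})\big],\\
Q_{c,k+1}(s_t,a_t)&=(1-\zeta_1(k))\,Q_{c,k}(s_t,a_t)+\zeta_1(k)\big[h(s_t)+\gamma Q_{c,k}(s_{t+1},a_{t+1})\big],\\
\theta_{k+1}&=\Gamma_\Theta\big(\theta_k+\zeta_2(k)g_k\big),\qquad g_k=\textstyle\sum_t\gamma^tW_k(s_t,a_t)\nabla_\theta\log\pi_{\theta_k}(a_t|s_t),\\
p_{k+1}(s_t)&=(1-\zeta_3(k))\,p_k(s_t)+\zeta_3(k)\max\{\mathbf 1_{h(s_t)>0},\,\gamma p_k(s_{t+1})\},\\
\lambda_{k+1}&=\min\big\{\lambda_{\max},\ \lambda_k+\zeta_4(k)\textstyle\sum_tQ_{c,k}(s_t,a_t)(1-p_k(s_t))\big\}.
\end{align*}
The step sizes are deterministic and lie in $(0,1]$. The initial values may be random, with $|Q_0|\le B$, $0\le Q_{c,0}\le B_c$, $0\le p_0\le1$ and $0\le\lambda_0\le\lambda_{\max}$. The updates preserve these ranges. Hence $\lambda_k$ is nondecreasing and $|W_k|\le W_{\max}:=B+(1+\lambda_{\max})B_c$.

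The multiplier step has a minus sign in the pseudocode of~\cite{ganai} and a plus sign in its proof. We follow the proof. Theorem~\ref{thm:false} uses only that $\lambda_k$ is bounded, so it holds for either sign.

\subsection{A Counterexample to the General Statement}
The assumptions of~\cite{ganai} are the following.
\begin{itemize}
\item \textbf{A1} \emph{(Step size):} $\sum_k\zeta_i(k)=\infty$ and $\sum_k\zeta_i(k)^2<\infty$ for each $i$, and $\zeta_{i+1}(k)=o(\zeta_i(k))$ for $i=1,2,3$.
\item \textbf{A2} \emph{(Feasibility):} Some $\pi_\theta$ is persistently safe from all feasible initial states.
\item \textbf{A3} \emph{(Smoothness):} The critics, REF and policy are continuously differentiable in their parameters. The policy and the multiplier have Lipschitz gradients.
\end{itemize}
Tables and a scalar multiplier satisfy \textbf{A3}, so here it restricts only the policy.

\begin{claim}[{\cite[Theorem~2]{ganai}}]
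Under \textbf{A1}--\textbf{A3}, the policies of Algorithm~1 converge almost surely to a local optimum of \eqref{eq:respo}.
\end{claim}

Take states $x,u,y$ and actions $0,1$, and start at $x$. From $x$, action $1$ leads to $u$ and action $0$ leads to $y$. From $u$ and $y$, both actions lead to $\bot$. Let $h(x)=h(u)=1$ and $h(y)=0$. The only nonzero reward is $r(y,1)=8$. At every state, let $\pi_\theta(1|s)=\theta\in\Theta=[\frac14,\frac34]$. Then $\phi^*(x)=1$, so \eqref{eq:respo} has no constraint and \textbf{A2} holds, as does \textbf{A3}. Moreover,
\[
V^{\pi_\theta}(x)=8\gamma\theta(1-\theta),\qquad V_c^{\pi_\theta}(x)=1+\gamma\theta,\qquad J(\pi_\theta)=-1-\gamma\theta .
\]
The only local optimum, and the only first-order stationary point of the maximization, is $\theta=\frac14$.

\begin{theorem}\label{thm:false}
In this MDP, for every $\gamma\in(0,1)$, every $\lambda_{\max}$ and all step sizes satisfying \textbf{A1}, Algorithm~1 has $\theta_k\to\frac34$ almost surely. In particular, the Claim is false.
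\end{theorem}

The proof is in Appendix~\ref{app:false}. Lowering $\theta$ slightly from $\frac34$ both raises the reward and lowers the cost, so no other weighting of the two makes the limit locally optimal. The faulty step in~\cite{ganai} is Lemma~3 of its Appendix~C.4.3, which takes the policy update to be an unbiased gradient sample for $L$. The Lagrangian weights a whole trajectory using $p(s_0)$, whereas the update weights step $t$ using $p(s_t)$.

\subsection{The Limit Policies}
We now describe where the algorithm goes when states do not share parameters. By induction on height, define
\begin{align*}
Q_c^*(s,a)&=h(s)+\gamma\textstyle\sum_{s'}P(s'|s,a)V_c^*(s'), & V_c^*(s)&=\min_{a\in\cA}Q_c^*(s,a),\\
Q^*(s,a)&=r(s,a)+\gamma\textstyle\sum_{s'}P(s'|s,a)V^*(s'), & V^*(s)&=\max_{a\in\cA_c(s)}Q^*(s,a),
\end{align*}
where $\cA_c(s)=\arg\min_aQ_c^*(s,a)$ is the set of \emph{safest actions}. Let $\Delta_c$ be the least positive value of $Q_c^*(s,a)-V_c^*(s)$. Let $\Delta_r$ be the least positive value of $V^*(s)-Q^*(s,a)$ with $a\in\cA_c(s)$. A gap is $\infty$ if there is no such value.

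At a violating state the algorithm eventually ignores reward, so it need not break ties in cost in favor of reward. The next definition singles out the states where this does not matter.

\begin{definition}
A state $s$ is \emph{regular} if $Q^*(u,\cdot)$ is constant on $\cA_c(u)$ for every violating state $u$ reachable from $s$ by safest actions, including $u=s$. Let
\[
\cA^*(s)=\begin{cases}\{a\in\cA_c(s):Q^*(s,a)=V^*(s)\}&\text{if $s$ is regular},\\ \cA_c(s)&\text{otherwise},\end{cases}
\]
and let $\Pi^*$ be the set of policies supported on $\cA^*(s)$ at every $s$.
\end{definition}

Three facts follow directly. Feasible states are regular. Safest actions lead from a regular state to regular states or to $\bot$. At every violating state, $\cA^*(s)=\cA_c(s)$.

\begin{prop}\label{prop:opt}
Let $\pi\in\Pi^*$. Among all policies:
\begin{enumerate}
\item[(a)] $\pi$ has the least cost from every state. From every feasible state, it has the largest reward subject to persistent safety.
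\item[(b)] If $\phi^*\in\{0,1\}$ on $\cS_I$, then $\pi$ is a global optimum of \eqref{eq:respo}.
\item[(c)] If $\lambda_{\max}\ge2B/\Delta_c$ and every initial state with $\phi^*(s)<1$ is regular, then $(\pi,\lambda_{\max})$ is a global saddle point of $L(\cdot,\phi^*,\cdot)$ with $\lambda\in[0,\lambda_{\max}]$.
\end{enumerate}
\end{prop}

\subsection{Convergence Analysis}
We replace \textbf{A2} and \textbf{A3} by the following assumptions.
\begin{itemize}
\item \textbf{A4} \emph{(Tabular policy with exploration):} $\Theta$ is the set of all policies $\theta(a|s)$, a product of simplices. Iteration $k$ uses
\[
\pi_\theta(a|s)=(1-\epsilon_k)\,\theta(a|s)+\epsilon_k/|\cA|.
\]
The rates $\epsilon_k\in(0,\frac12]$ are deterministic, with $\sum_k\zeta_i(k)\epsilon_k^T=\infty$ for each $i$ and $\sum_k\zeta_2(k)^2/\epsilon_k<\infty$.
\item \textbf{A5} \emph{(Multiplier cap):} $\lambda_{\max}>2B/\Delta_c$.
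\end{itemize}
Under \textbf{A1}, any constant rate meets the summability conditions and gives a fixed policy class satisfying \textbf{A3}. For step sizes $(k+1)^{-\alpha_i}$ with $\frac12<\alpha_i<1$, one may also take $\epsilon_k=1/\log(k+8)$.

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A4} and \textbf{A5}. There is $\bar\epsilon>0$, depending only on the MDP and $\lambda_{\max}$, such that if $\limsup_k\epsilon_k\le\bar\epsilon$, then Algorithm~1 satisfies
\[
\dist(\theta_k,\Pi^*)\to0\quad\text{almost surely}.
\]
The conditions $\zeta_{i+1}=o(\zeta_i)$ in \textbf{A1} are not needed.
\end{theorem}

With a constant rate, the result concerns the learned policy $\theta_k$, that is, $\pi_k$ with its exploration removed. If $\epsilon_k\to0$, then $\pi_k$ approaches $\Pi^*$ as well. When $\Pi^*$ contains several policies, we claim convergence only to the set.

For other policy classes, correcting the weights gives a weaker guarantee.

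\begin{prop}\label{prop:general}
Assume \textbf{A1} and \textbf{A3}, with $\pi_\theta(a|s)>0$ on $\Theta$. In $g_k$, replace $p_k(s_t)$ by $p_k(s_0)$. Write $L_k(\theta)=L(\pi_\theta,p_k,\lambda_k)$, let $\ell>0$ be a Lipschitz constant of $\nabla_\theta L$ valid for all $p,\lambda$ in their ranges, and let $z_k$ minimize $L_k(z)+\ell\|z-\theta_k\|^2$ over $z\in\Theta$. Then almost surely
\[
\frac{\sum_{k\le n}\zeta_2(k)\|z_k-\theta_k\|^2}{\sum_{k\le n}\zeta_2(k)}\to0,
\]
and $(\theta_k,p_k,\lambda_k)$ has a limit point $(\theta,p,\lambda)$ with $\langle\nabla_\theta L(\pi_\theta,p,\lambda),z-\theta\rangle\ge0$ for all $z\in\Theta$.
\end{prop}

All proofs are in Appendix~\ref{app:proofs}.

\section{Discussion and Conclusion}
The convergence theorem of~\cite{ganai} fails under its stated assumptions, because a shared parameter lets reward at one state outweigh cost at another. With tabular policies the states can be treated one at a time. This gives both a stronger kind of optimality and a much shorter proof, at the price of \textbf{A4}, \textbf{A5} and a small exploration rate. Our results do not bear on the experimental findings of~\cite{ganai}. We leave open infinite horizons, approximate critics, and convergence to a single policy when there are ties.

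\appendix

\section{Notation}
Let $\cF_k$ be the history before the trajectory of iteration $k$ is drawn. ``Eventually'' means for all $k$ beyond an almost surely finite random index. Limits of random sequences hold almost surely.
\begin{center}
\begin{tabular}{c|l}
$\nu_k(s,a)$ & probability, given $\cF_k$, that iteration $k$ visits $(s,a)$\\
$\rho_k(s)$ & discounted visit weight $\E[\sum_t\gamma^t\mathbf 1_{s_t=s}\mid\cF_k]$\\
$\bar g_k$ & mean policy update $\E[g_k\mid\cF_k]$\\
$V_k(s)$, $V_{c,k}(s)$ & $\sum_a\pi_k(a|s)Q_k(s,a)$ and $\sum_a\pi_k(a|s)Q_{c,k}(s,a)$
\end{tabular}
\end{center}

\section{Gradient Estimates}
When all action probabilities are positive, averaging over the action at each visited state gives
\begin{equation}\label{eq:mean}
\bar g_k=\sum_s\rho_k(s)\sum_aW_k(s,a)\,\nabla_\theta\pi_{\theta_k}(a|s).
\end{equation}
Under \textbf{A4}, let $g_k(s)\in\mathbb R^{\cA}$ be the block of $g_k$ belonging to $s$. Since $s$ is visited at most once,
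\begin{equation}\label{eq:block}
\bar g_k(s)=(1-\epsilon_k)\rho_k(s)W_k(s,\cdot),\qquad
\E\big[\|g_k(s)\|^2\mid\cF_k\big]\le\sum_a\frac{W_{\max}^2}{\pi_k(a|s)}\le\frac{|\cA|^2W_{\max}^2}{\epsilon_k}.
\end{equation}
Each pair $(s,a)$ ends some fixed path from $\cS_I$ that uses at most $T$ actions, and each action has probability at least $\epsilon_k/|\cA|$. So there is $\beta>0$, depending only on the MDP, with
\begin{equation}\label{eq:visit}
\nu_k(s,a)\ge\beta\epsilon_k^T,\qquad(1-\epsilon_k)\rho_k(s)\ge\beta\epsilon_k^T .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Two Lemmas with Proof}
We use the $L^2$ martingale convergence theorem~\cite[Chapter~4]{durrett}: if $w_k$ are martingale differences with $\sum_k\E w_k^2<\infty$, then $\sum_kw_k$ converges almost surely.

\begin{lemma}\label{lem:avg}
Suppose that real sequences satisfy, for all large $k$,
\[
x_{k+1}\le(1-\alpha_k)x_k+\alpha_kb_k+w_k,\qquad\alpha_k\in[0,1],
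\]
where $\sum\alpha_k=\infty$ and $\sum w_k$ converges. Then $\limsup x_k\le\limsup b_k$.
\end{lemma}
\begin{proof}
Put $t_k=\sum_{j\ge k}w_j$, so $t_k\to0$. Fix $b>\limsup b_k$ and put $y_k=x_k+t_k-b$. For large $k$,
\[
y_{k+1}\le(1-\alpha_k)y_k+\alpha_k(b_k+t_k-b)\le(1-\alpha_k)y_k .
\]
Every tail product of the factors $1-\alpha_k$ is zero, so $\limsup y_k\le0$.
\end{proof}

\begin{lemma}\label{lem:sa}
Let $\zeta(k)\in(0,1]$ be deterministic with $\sum\zeta(k)^2<\infty$. Let $x_k,\theta_k$ be $\cF_k$-measurable, and let $I_k,Y_k,g_k$ be $\cF_{k+1}$-measurable.
\begin{enumerate}
\item[(a)] \emph{(Tables.)} Let $x_{k+1}=x_k+\zeta(k)I_k(Y_k-x_k)$, with $I_k\in\{0,1\}$ and $x_k,Y_k$ uniformly bounded. Put $\nu_k=\Pr(I_k=1\mid\cF_k)>0$ and $b_k=\E[Y_k\mid\cF_k,I_k=1]$. If $\sum\zeta(k)\nu_k=\infty$, then
\[
\liminf b_k\le\liminf x_k\le\limsup x_k\le\limsup b_k .
\]
\item[(b)] \emph{(Policy.)} Let $\theta_{k+1}=\Gamma_\Theta(\theta_k+\zeta(k)g_k)$ with $\sum\zeta(k)^2\E\|g_k\|^2<\infty$. Let $K\subseteq\Theta$ be nonempty, closed and convex. Let $c_k\ge0$ be bounded with $\sum\zeta(k)c_k=\infty$. If eventually
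\[
\langle\bar g_k,\Gamma_K(\theta_k)-\theta_k\rangle\ge c_k\dist(\theta_k,K)^2,
\]
then $\dist(\theta_k,K)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $x_{k+1}=(1-\alpha_k)x_k+\alpha_kb_k+w_k$, where
\[
\alpha_k=\zeta(k)\nu_k,\qquad w_k=\zeta(k)\big[I_k(Y_k-x_k)-\nu_k(b_k-x_k)\big].
\]
The $w_k$ are martingale differences of size $O(\zeta(k))$, so their sum converges. Apply Lemma~\ref{lem:avg} to $x_k$ and to $-x_k$.

(b) Put $z_k=\Gamma_K(\theta_k)$. Projection onto $\Theta$ does not increase the distance to $z_k\in\Theta$, so
\begin{equation}\label{eq:step}
\|\theta_{k+1}-z_k\|^2\le\|\theta_k-z_k\|^2-2\zeta(k)\langle\bar g_k,z_k-\theta_k\rangle+w_k,
\end{equation}
where $w_k=2\zeta(k)\langle g_k-\bar g_k,\theta_k-z_k\rangle+\zeta(k)^2\|g_k\|^2$. The first terms of $w_k$ are martingale differences with summable variances. The second terms are nonnegative with summable means. Hence $\sum w_k$ converges. Apply Lemma~\ref{lem:avg} with $x_k=\dist(\theta_k,K)^2$, $\alpha_k=2\zeta(k)c_k$ and $b_k=0$.
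\end{proof}

\subsection{Theorem~\ref{thm:false} with Proof}\label{app:false}
\begin{proof}
Every state-action pair is visited with probability at least $\frac1{16}$. Lemma~\ref{lem:sa}(a), applied first at $u$ and $y$ and then at $x$, gives
\begin{gather*}
p_k(u)\to1,\quad p_k(y)\to0,\quad Q_{c,k}(u,a)\to1,\quad Q_{c,k}(y,a)\to0,\quad Q_k(y,a)\to8a,\\
p_k(x)\to1,\quad Q_{c,k}(x,a)\to1+\gamma a .
\end{gather*}
Since $Q_k$ and $\lambda_k$ are bounded, $W_k(x,a)\to-1-\gamma a$, $W_k(u,a)\to-1$ and $W_k(y,a)\to8a$. The weights $\rho_k$ at $x,u,y$ are $1$, $\gamma\theta_k$ and $\gamma(1-\theta_k)$. By \eqref{eq:mean},
\[
\bar g_k=\sum_s\rho_k(s)\big[W_k(s,1)-W_k(s,0)\big]=-\gamma+8\gamma(1-\theta_k)+o(1)\ge\gamma+o(1).
\]
Lemma~\ref{lem:sa}(b) now applies with $K=\{\frac34\}$ and $c_k=\gamma/2$.
\end{proof}

The example does not rely on starting at a violating state, or on \textbf{A2} being vacuous. One may put a non-violating state before $x$, or add a second initial state that terminates with no reward or cost. If the policy at the new state does not depend on $\theta$, this only multiplies $J$ and $\bar g_k$ by positive constants.

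\subsection{Proposition~\ref{prop:opt} with Proof}
\begin{proof}
Induction on height gives $V_c^\pi=V_c^*\le V_c^{\pi'}$ for every policy $\pi'$, and $V^\pi=V^*$ at regular states. Let $\mu\ge2B/\Delta_c$. For all $s$ and $a$,
\[
Q^*(s,a)-\mu Q_c^*(s,a)\le V^*(s)-\mu V_c^*(s).
\]
For $a\in\cA_c(s)$ this is the definition of $V^*$. Any other action gains at most $2B$ in the first term and loses at least $\mu\Delta_c$ in the second. Another induction on height gives $V^{\pi'}-\mu V_c^{\pi'}\le V^*-\mu V_c^*$ everywhere. Therefore
\begin{equation}\label{eq:penalty}
V^{\pi'}(s)-\mu V_c^{\pi'}(s)\le V^\pi(s)-\mu V_c^\pi(s)\qquad\text{for regular }s.
\end{equation}
If $s$ is feasible and $V_c^{\pi'}(s)=0$, this reads $V^{\pi'}(s)\le V^\pi(s)$, which completes (a). Averaging (a) over $d_0$ gives (b).

For (c), note that $L$ is nondecreasing in $\lambda$, so $\lambda_{\max}$ maximizes it. It remains to check that $\pi$ minimizes the term of $L(\cdot,\phi^*,\lambda_{\max})$ belonging to each initial state $s$. If $\phi^*(s)=1$, use (a). Otherwise, take $\mu=\lambda_{\max}+\phi^*(s)/(1-\phi^*(s))$ in \eqref{eq:penalty} and multiply by $1-\phi^*(s)$.
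\end{proof}

\subsection{Theorem~\ref{thm:main} with Proof}

\subsubsection{Proof Overview}
We work backward from the end of the episode. Once the policy has settled at the successors of $s$, the critics at $s$ become accurate, whatever the policy does at $s$. Crude bounds on the REF and the multiplier then show that $W_k$ favors $\cA^*(s)$ by a fixed margin. This makes the policy settle at $s$ too. We never need $p_k$ to converge to $\phi^*$.

\subsubsection{Proof Details}
\begin{proof}
Put $q=(1-\gamma)/2$ and $D=\max\{2B,B_c\}$. By \textbf{A5}, we can fix $\delta>0$ so small that
\[
c:=\min\Big\{1,\ \ \tfrac12(\Delta_c-2\delta),\ \ q\big[\lambda_{\max}(\Delta_c-2\delta)-2B\big],\ \ q(\Delta_r-2\delta)-2\delta(1+\lambda_{\max})\Big\}>0 .
\]
Set $\bar\epsilon=\delta/(TD)$. We prove by induction on $n$ that every state $s$ of height $n$ satisfies:
\begin{enumerate}
\item[(i)] the mass $m_k$ that $\theta_k(\cdot|s)$ puts outside $\cA^*(s)$ tends to $0$;
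\item[(ii)] $\limsup|V_{c,k}(s)-V_c^*(s)|\le nD\bar\epsilon$, and if $s$ is regular, $\limsup|V_k(s)-V^*(s)|\le nD\bar\epsilon$.
\end{enumerate}
At $\bot$, which has height $0$, all values are zero and there is nothing to prove. Let $s$ have height $n\ge1$. By \eqref{eq:visit} and \textbf{A4}, Lemma~\ref{lem:sa}(a) applies to every table entry.

\medskip\noindent\textbf{Step 1} (critics). The mean target of $Q_{c,k}(s,a)$ is $h(s)+\gamma\sum_{s'}P(s'|s,a)V_{c,k}(s')$, and similarly for $Q_k(s,a)$. Successors have smaller height, and safest actions preserve regularity. So (ii) and Lemma~\ref{lem:sa}(a) give
\begin{equation}\label{eq:critic}
\begin{aligned}
\limsup|Q_{c,k}(s,a)-Q_c^*(s,a)|&\le(n-1)D\bar\epsilon&&\text{for all }a,\\
\limsup|Q_k(s,a)-Q^*(s,a)|&\le(n-1)D\bar\epsilon&&\text{if $s$ is regular and }a\in\cA_c(s).
\end{aligned}
\end{equation}
In particular, these errors are eventually less than $\delta$.

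\medskip\noindent\textbf{Step 2} (REF and multiplier). If $s$ is violating, the target of $p_k(s)$ is $1$, so $p_k(s)\to1$. Otherwise the target is at most $\gamma$, so eventually $1-p_k(s)\ge q$.

Suppose that $s$ is not violating and has an action $a\notin\cA_c(s)$. We claim that eventually $\lambda_k=\lambda_{\max}$. Since $Q_c^*(s,a)\ge\Delta_c$, eventually each visit to $(s,a)$ adds at least $\zeta_4(k)q(\Delta_c-\delta)$ to the multiplier before clipping. Let $I_k$ indicate such a visit. The martingale series $\sum\zeta_4(k)(I_k-\nu_k(s,a))$ converges and $\sum\zeta_4(k)\nu_k(s,a)=\infty$, so $\sum\zeta_4(k)I_k=\infty$. Hence the nondecreasing sequence $\lambda_k$ reaches its cap and stays there.

\medskip\noindent\textbf{Step 3} (ranking of actions). Let $b\in\cA^*(s)$ and $a\notin\cA^*(s)$. With $d_k=Q_{c,k}(s,a)-Q_{c,k}(s,b)$,
\[
W_k(s,b)-W_k(s,a)=(1-p_k(s))\big[Q_k(s,b)-Q_k(s,a)+\lambda_kd_k\big]+p_k(s)\,d_k .
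\]
We show that this difference is eventually at least $c$. All bounds in the three cases hold eventually.
\begin{itemize}
\item If $a\notin\cA_c(s)$ and $s$ is violating, then $d_k\ge\Delta_c-2\delta$, $p_k(s)\to1$, and the bracket is bounded. The difference is at least $\frac12(\Delta_c-2\delta)$.
\item If $a\notin\cA_c(s)$ and $s$ is not violating, then $d_k\ge\Delta_c-2\delta$ and $\lambda_k=\lambda_{\max}$. The difference is at least $q[\lambda_{\max}(\Delta_c-2\delta)-2B]$.
\item If $a\in\cA_c(s)$, then $\cA^*(s)\ne\cA_c(s)$, so $s$ is regular and not violating. Now $|d_k|\le2\delta$ and $Q_k(s,b)-Q_k(s,a)\ge\Delta_r-2\delta$. The difference is at least $q(\Delta_r-2\delta)-2\delta(1+\lambda_{\max})$.
\end{itemize}

\noindent\textbf{Step 4} (policy). The projection $\Gamma_\Theta$ acts separately on each simplex, so we may apply Lemma~\ref{lem:sa}(b) to the block $\theta_k(\cdot|s)$. Let $K$ be the set of distributions on $\cA^*(s)$. The projection $z_k$ of the block onto $K$ removes the mass $m_k$ from the other actions and shares it equally among $\cA^*(s)$. Thus $\|z_k-\theta_k(\cdot|s)\|^2\le2m_k^2\le2m_k$. By Step~3, \eqref{eq:block} and \eqref{eq:visit}, eventually
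\[
\langle\bar g_k(s),\,z_k-\theta_k(\cdot|s)\rangle\ \ge\ \beta\epsilon_k^T\,c\,m_k\ \ge\ \tfrac12\beta c\,\epsilon_k^T\,\|z_k-\theta_k(\cdot|s)\|^2 .
\]
The two summability conditions of Lemma~\ref{lem:sa}(b) follow from \eqref{eq:block} and \textbf{A4}. This proves (i).

By (i), the mass that $\pi_k(\cdot|s)$ puts outside $\cA^*(s)$ has limit superior at most $\bar\epsilon$. On those actions, $Q_{c,k}(s,a)$ differs from $V_c^*(s)$ by at most $D$. On $\cA^*(s)$ we have $Q_c^*(s,a)=V_c^*(s)$, and \eqref{eq:critic} applies. Hence
\[
\limsup|V_{c,k}(s)-V_c^*(s)|\le D\bar\epsilon+(n-1)D\bar\epsilon .
\]
If $s$ is regular, the same argument applies to $V_k(s)$. This proves (ii) and completes the induction. Statement (i), for all the finitely many states, is the theorem.
\end{proof}

\subsubsection{Remark on Fractional Reachability}
The hypothesis of Proposition~\ref{prop:opt}(b) cannot simply be dropped. Start at a non-violating state $v$, from which every action leads to $x$ or $\bot$ with probability $\frac12$ each. At $x$, action $0$ leads to $\bot$, while action $1$ earns reward $2$ and leads to $u$ and then to $\bot$. Let $h(x)=h(u)=1$, with no other rewards.

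Every policy has $\phi^\pi(v)=\frac12$. So every policy is admissible, whether the constraint is imposed only at feasible states or read as the chance constraint $\phi^\pi(v)\le\phi^*(v)$. Here
\[
J(\pi)=\tfrac\gamma4\big[(2-\gamma)\,\pi(1|x)-1\big].
\]
But $\cA^*(x)=\{0\}$, so by Theorem~\ref{thm:main} the tabular algorithm approaches the \emph{minimizers} of $J$. These are saddle points of the capped Lagrangian by Proposition~\ref{prop:opt}(c), so the two notions of optimality differ.

\subsection{Proposition~\ref{prop:general} with Proof}
\begin{proof}
Values are polynomials in the action probabilities. By \textbf{A3} and compactness, they and their gradients are bounded and Lipschitz in $\theta$. So $\ell$ exists, and $z_k$ is unique by strong convexity. Positivity and compactness also bound $g_k$ above and $\nu_k(s,a)$ away from zero.

\medskip\noindent\textbf{Step 1} (critics). Let $e_k=Q_k-Q^{\pi_k}$. In one iteration, $Q^{\pi_k}$ moves by $O(\zeta_2(k))=o(\zeta_1(k))$. With $\alpha_k,w_k$ as in the proof of Lemma~\ref{lem:sa}(a), the Bellman equation gives
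\[
e_{k+1}(s,a)=(1-\alpha_k)e_k(s,a)+\alpha_k\Big[\gamma\sum_{s',a'}P(s'|s,a)\pi_k(a'|s')e_k(s',a')+o(1)\Big]+w_k .
\]
Lemma~\ref{lem:avg}, applied to $\pm e_k$ by induction on height, shows that $e_k\to0$. The same holds for the cost critic.

The policy gradient theorem~\cite{sutton} states that
\[
\nabla_\theta V^{\pi_\theta}(s)=\E\Big[\sum_t\gamma^tQ^{\pi_\theta}(s_t,a_t)\nabla_\theta\log\pi_\theta(a_t|s_t)\ \Big|\ s_0=s\Big],
\]
and likewise for costs. The corrected weights depend only on $s_0$, so $\bar g_k=-\nabla L_k(\theta_k)+o(1)$.

\medskip\noindent\textbf{Step 2} (policy). Let $M_k=L_k(z_k)+\ell\|z_k-\theta_k\|^2$, so that $M_k\le L_k(\theta_k)$. By smoothness,
\[
\langle\nabla L_k(\theta_k),z_k-\theta_k\rangle\le L_k(z_k)-L_k(\theta_k)+\tfrac\ell2\|z_k-\theta_k\|^2\le-\tfrac\ell2\|z_k-\theta_k\|^2 .
\]
Also $\sup_\Theta|L_{k+1}-L_k|=O(\zeta_3(k)+\zeta_4(k))=o(\zeta_2(k))$. Inequality \eqref{eq:step} holds, with $\sum w_k$ convergent, for any $\cF_k$-measurable $z_k\in\Theta$. Therefore
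\[
M_{k+1}\le L_{k+1}(z_k)+\ell\|z_k-\theta_{k+1}\|^2\le M_k-\ell^2\zeta_2(k)\|z_k-\theta_k\|^2+o(\zeta_2(k))+\ell w_k .
\]
The $M_k$ are bounded and $\sum\zeta_2(k)=\infty$, so summing gives the first assertion.

Choose a subsequence along which $z_k-\theta_k\to0$ and $(\theta_k,p_k,\lambda_k)$ converges. The optimality condition for $z_k$ is $\langle\nabla L_k(z_k)+2\ell(z_k-\theta_k),z-z_k\rangle\ge0$ for all $z\in\Theta$. Its limit is the second assertion.
\end{proof}

\subsubsection{Remark on Local Optimality}
Stationarity cannot be improved to local optimality in Proposition~\ref{prop:general}. Take one state, horizon one, $h=0$, and $r(s,a)=a$ for $a\in\{0,1\}$. Let $\pi_\theta(1|s)=\frac12+\theta^3$ on $\Theta=[-\frac12,\frac12]$. The original and corrected updates coincide, \textbf{A2} and \textbf{A3} hold, and the only local optimum is $\theta=\frac12$.

However, $|\partial_\theta\log\pi_\theta(a|s)|\le8\theta^2\le4|\theta|$. Suppose that $\zeta_2(k)<1/(4W_{\max})$ for all $k$, as \textbf{A1} permits. Then each step from $\theta_k\ne0$ is shorter than $|\theta_k|$, so iterates started below $0$ stay below $0$ forever.

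\end{document}
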